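# The Price of Amortizing Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized Langevin dynamics (ALD) samples the posteriors of many observations with one Markov chain on the weights of an encoder. However, its known guarantee requires as many features as observations, in which case nothing is compressed. This paper determines the optimal error of ALD at every width. For smooth posteriors that are non-Gaussian in every direction, including multimodal ones, we prove that the least error at width $d$, over all feature extractors and temperatures, equals up to constants the error of quantizing the posteriors to $d$ equally used prototypes, modulo affine maps. The constants do not depend on the width, the number of observations or their dimension. Thus no encoder that is affine in its sampled weights beats a lookup table by more than a constant factor, and an $m$-parameter family of posterior shapes requires width $\Theta(\varepsilon^{-m})$ for error $\varepsilon$. We also show that this barrier can be broken by injecting noise only into the output bias. For analytic, strongly log-concave posteriors, the resulting chain reaches error $\varepsilon$ on unseen observations at width $O(\log^m(1/\varepsilon))$.

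## 1 Introduction

Inference in a latent variable model means approximating a different posterior $p(z\mid x)$ for each observation $x$. Amortized variational inference (Kingma and Welling, 2014) handles all of them with one encoder, which does not grow with the dataset and applies to new observations. Its accuracy is limited by the variational family. Markov chain Monte Carlo (MCMC) has no such limit, but it needs a chain for each observation, even when an encoder supplies the starting point (Hoffman, 2017).

Taniguchi et al. (2022) introduced *amortized Langevin dynamics* (ALD) to combine these advantages, and built the Langevin autoencoder on it. ALD runs Langevin dynamics on the last layer of an encoder and reads the outputs as posterior samples. They proved that it is exact for $n$ observations whose feature vectors are linearly independent. In that regime, however, the weights hold a free latent vector for every observation. With fewer features, they observed that some outputs collapse. The question behind amortization therefore remained open: how accurately can one chain on a fixed-size encoder sample a large dataset, or a whole population?

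This paper answers the question, up to constants, for all encoders that are affine in the sampled weights. One simple encoder divides the observations into $d$ cells and stores one latent vector per cell. Each observation then applies its own affine map to that vector. We prove that this *lookup table* is optimal for every model satisfying our assumptions and every data distribution (Theorem 1). In particular, the known rank condition is necessary when the posteriors have distinct shapes. When their shapes depend on $m$ parameters, the optimal error is $\Theta(d^{-1/m})$, however smooth the dependence (Corollary 2).

The obstruction lies in the stationary law of ALD, and it can be avoided with the same encoder. We introduce *synchronous ALD*, which trains the last layer by stochastic gradient descent and adds noise only to its bias. Its error is controlled by linear approximation rather than quantization (Theorem 3). On an explicit model, it needs exponentially fewer features than any affine ALD.

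## 2 Preliminaries

### 2.1 Problem Definition

Let $\mu$ be a probability distribution on an observation space $\mathcal X$. It may be an empirical distribution or a population. The decoder is fixed, and the posterior density of $z\in\mathbb R^k$ given $x$ is $p_x=e^{-U_x}$. All maps are jointly measurable. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm.

We use the following assumptions, with one constant $L\ge1$ for all $x$.

- **(A1)** $U_x\in C^6$, $|\nabla U_x(0)|\le L$, and $|\nabla^jU_x|\le L$ for $2\le j\le6$.
- **(A2)** $z\cdot\nabla U_x(z)\ge |z|^2/L-L$.
- **(A3)** $\mathbb E_{p_x}|\nabla\partial_v\partial_wU_x|^2\ge1/L$ for all unit vectors $v,w$.

The first two hold for bounded data, a Gaussian prior, and a Gaussian likelihood whose mean is bounded with bounded derivatives. They allow multimodality. The third says that no second derivative of $U_x$ is constant. For $k=1$, it just keeps $p_x$ away from the Gaussians. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $k$ and $L$.

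A decoder is trained with posterior expectations of smooth functions, so we measure the bias of such expectations:
$$
\rho(q,p)=\sup_{\psi\in\mathcal T}|\mathbb E_q\psi-\mathbb E_p\psi|,\qquad
\mathcal T=\{\psi\in C^2:\ |\psi|,|\nabla\psi|,|\nabla^2\psi|\le1+|z|^2\}.
$$
A sampler whose output at $x$ has law $q_x$ has error
$$
\mathrm{Err}=\int\rho(q_x,p_x)\,\mu(dx).
$$
Only marginals matter here. Samples for different observations may be dependent.

### 2.2 Amortized Langevin Dynamics

An *affine encoder of width $d$* is a map
$$
f(x;\phi)=b_x+G_x\phi,\qquad \phi\in\mathbb R^D,\quad D\le kd,
$$
where $b$ and $G$ are arbitrary square-integrable functions of $x$. This includes the encoder $\Phi g(x)$ of Taniguchi et al. (2022), with $g(x)\in\mathbb R^d$, and the linearization of any network with $kd$ weights. We discard directions of $\phi$ that affect almost no output, so that $\int G_x^\top G_x\,d\mu$ is invertible.

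At inverse temperature $\beta>0$, ALD is the diffusion
$$
d\phi=-\nabla V(\phi)\,dt+\sqrt2\,dB,\qquad V(\phi)=\beta\int U_x(f(x;\phi))\,\mu(dx).\tag{1}
$$
Its stationary law is $\pi\propto e^{-V}$, and $q_x$ is the law of $f(x;\phi)$ under $\pi$. The theorem of Taniguchi et al. gives $\mathrm{Err}=0$ when $\mu$ is uniform on $n$ points, $\beta=n$, and the $n$ feature vectors are linearly independent.

## 3 Method

### 3.1 The Optimal Error of ALD

Let $\mathcal E_d$ be the infimum of the error of ALD over all affine encoders of width $d$ and all $\beta>0$. We compare it with a clustering problem. The discrepancy between the shapes of two posteriors is
$$
\Delta(x,y)=\inf_{T\text{ affine}}\rho(p_x,T_\#p_y),
$$
where $T_\#$ denotes pushforward. The *balanced quantization error* is
$$
Q_d=\inf\sum_{j=1}^r\left[\int_{A_j}\Delta(x,x_j)\,\mu(dx)+\left|\mu(A_j)-\frac1r\right|\right].\tag{2}
$$
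The infimum is over $r\le d$, partitions $A_1,\dots,A_r$ of $\mathcal X$, and prototypes $x_j\in\mathcal X$.

**Theorem 1.** *Under (A1)–(A3), for every $\mu$ and every $d\ge1$,*
$$
c\,Q_d\le\mathcal E_d\le C\,Q_d .
$$
*The upper bound holds already for lookup tables*
$$
f(x;\phi)=T_x(\phi_j)\quad\text{for }x\in A_j,\qquad \phi_1,\dots,\phi_r\in\mathbb R^k,\quad\beta=r,\tag{3}
$$
*with fixed affine maps $T_x$. Moreover, every affine encoder satisfies $|D/(k\beta)-1|\le C\,\mathrm{Err}$.*

The proof is in Appendix A. The following consequences are proved in Appendix B.

**Corollary 2.** *Assume (A1)–(A3).*

1. *If $\mu$ is uniform on $n$ points with $\Delta(x,y)\ge\delta$ for $x\ne y$, then $\mathcal E_d\ge c\delta(1-d/n)$.*
2. *Let $\mu$ be uniform on $[0,1]^m$. Let $U$ be $C^1$ in $(x,z)$, with $|\partial_xU_x(z)|\le L(1+|z|^2)$. Suppose that at some interior point $x$, the functions*
$$
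1,\quad\partial_{x_i}U_x,\quad\partial_{z_a}U_x,\quad z_b\,\partial_{z_a}U_x\qquad(i\le m;\ a,b\le k)\tag{4}
$$
*of $z$ are linearly independent. Then $\mathcal E_d=\Theta(d^{-1/m})$, with constants depending on the model. The encoder $\Phi g(x)$ with one-hot features attains this rate.*

Condition (4) ensures that moving $x$ changes the posterior by more than an affine map.

### 3.2 Remarks

**Remark 1: Better features or better samplers do not remove the error.** The lower bound allows $b$ and $G$ to depend on the model in any way, so it covers every depth and training procedure for the feature extractor. It concerns $\pi$ alone. It therefore also applies to Metropolis-adjusted, preconditioned and Hamiltonian samplers of $\pi$.

**Remark 2: The width determines the temperature.** An accurate sampler needs $\beta\approx D/k$. The original choice $\beta=n$ has error at least $c(1-d/n)$, even if all posteriors coincide.

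**Remark 3: The lower bound extends to the usual divergences.** By Lemma 4 below, both $\int\mathrm{KL}(q_x\|p_x)\,d\mu$ and $\int W_2^2(q_x,p_x)\,d\mu$ are at least $cQ_d^2$. The first quantity is the gap in the evidence lower bound.

**Remark 4: Accuracy forces the encoder to cluster.** Correct marginals force the gradients $\nabla U_x(f(x;\phi))$, as a function of $x$, to lie in the span of the features. Differentiating in $\phi$ links the Hessians of observations whose features overlap. By (A3), such observations must then use the same $k$-dimensional subspace of weights. The main work is to carry out these steps with a loss that is linear in the error and independent of $D$.

### 3.3 Synchronous ALD

ALD adds independent noise to every weight. Correct marginals only require each output to receive standard noise, and all outputs may receive the same noise.

Take features $g:\mathcal X\to\mathbb R^d$ with $g_1\equiv1$, $\int gg^\top d\mu=I$, and $K=\sup_x|g(x)|^2<\infty$. The first column of $\Phi\in\mathbb R^{k\times d}$ is then the output bias.

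> **Algorithm 1: Synchronous ALD**
>
> Set $\Phi_0=0$. For $t=0,1,\dots$:
>
> 1. Draw $x_1,\dots,x_n\sim\mu$ and $\xi_t\sim\mathcal N(0,I_k)$ independently.
> 2. Set $\Phi_{t+1}=\Phi_t-\frac\eta n\sum_{i=1}^n\nabla U_{x_i}(\Phi_tg(x_i))\,g(x_i)^\top+\sqrt{2\eta}\,\xi_te_1^\top$.
>
> The sample for any observation $x$ is $f_t(x)=\Phi_tg(x)$.

For the analysis, consider separate Langevin chains driven by this same noise:
$$
Z_0(x)=0,\qquad Z_{t+1}(x)=Z_t(x)-\eta\nabla U_x(Z_t(x))+\sqrt{2\eta}\,\xi_t.
$$
Let $\|\cdot\|_\mu$ be the norm of $L^2(\mu;\mathbb R^k)$, and let $\Pi$ be the orthogonal projection onto the functions $\Phi g$. Set $a_t^2=\max_{s\le t}\mathbb E\|Z_s-\Pi Z_s\|_\mu^2$.

**Theorem 3.** *Assume (A1) and $\eta(1+K/n)\le c$.*

1. *Without any convexity, $\mathbb E\|f_t-Z_t\|_\mu^2\le Ce^{C\eta t}(a_t^2+\eta K/n)$.*
2. *If $\nabla^2U_x\succeq I/L$ for all $x$, then at every time $t$,*
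$$
\mathrm{Err}\le C\left(e^{-\eta t/L}+\sqrt{\eta(1+K/n)}+a_t\right).
$$
3. *In the setting of part 2, let $\mu$ be uniform on $[0,1]^m$. Suppose that $(x,z)\mapsto\nabla U_x(z)$ extends holomorphically, with bounded first derivatives, to a complex neighborhood of $[0,1]^m\times\mathbb R^k$ of fixed radius. Let $g$ consist of the $d=N^m$ orthonormal tensor Legendre polynomials of degree less than $N$ in each variable. Then $K=d^2$ and $\sup_ta_t\le Ce^{-cd^{1/m}}$, with constants depending on the model.*

The proof is in Appendix C. In part 3, take $d=O(\log^m(1/\varepsilon))$, $n=1$ and $\eta=c\varepsilon^2/d^2$. The error over the whole population is then at most $\varepsilon$ after $O(\varepsilon^{-2}\log^{2m+1}(1/\varepsilon))$ gradient evaluations in total. A new observation costs one forward pass.

## 4 Related Works

**Amortized MCMC** has mostly used an encoder to initialize separate chains (Hoffman, 2017; Li et al., 2017; Premkumar and Lucioni, 2026). The closest work is Taniguchi et al. (2022), whose rank theorem is, to our knowledge, the only earlier accuracy guarantee for ALD. Aliahmadi et al. (2026) also sample a Gibbs measure on encoder weights, which they use as an implicit regularizer.

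**Quantization** of an $m$-dimensional distribution has the classical rate $d^{-1/m}$ (Graf and Luschgy, 2000). Bansal et al. (2026) relate posterior quantization to summaries that take finitely many values by definition. In Theorem 1 the features are unrestricted, and the partition is a consequence of accuracy.

**Gaussian rigidity** underlies our lower bound. The normalizer of $\pi$ is a Brascamp–Lieb integral, and extremizers of such integrals split into Gaussian and independent factors (Valdimarsson, 2008). Projecting score functions is an idea from Stam (1959); see also Carlen and Cordero-Erausquin (2009). Courtade (2024) obtains rigidity from invariant subspaces of Hessians. Bennett and Christ (2026) and Ammari (2026) prove stability from a small deficit in the inequality, with constants depending on the linear maps. The quadratic form (8) below appears in the latter work as a second variation. Our hypothesis concerns only the marginals of $\pi$, and our constants must be uniform over all encoders.

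**Chaos expansions** have been combined with stochastic approximation to solve parametric optimization problems in one run (Crépey et al., 2020; McMeel and Parpas, 2021). Algorithm 1 joins this idea with the classical synchronous coupling. Farell (2026) studies noise sharing among chains with a single target. Sharma et al. (2023) show that a few random biases suffice to represent conditional distributions.

## 5 Examples

### 5.1 Gaussian Posteriors

Take $n$ Gaussian posteriors with common covariance $\Sigma$, the encoder $\Phi g(x)$ with features $g_i$ spanning $\mathbb R^d$, and $\beta=n$. Then $\pi$ is Gaussian, and the $i$-th output has covariance $\ell_i\Sigma$, where $\ell_i=g_i^\top(\sum_jg_jg_j^\top)^{-1}g_i$. These numbers lie in $[0,1]$ and sum to $d$. This explains the collapse observed by Taniguchi et al. for $d<n$.

That collapse is avoidable. For $p_x=\mathcal N(m_x,\Sigma_x)$, the encoder $m_x+\Sigma_x^{1/2}\phi$ is exact at $d=\beta=1$. Gaussian examples therefore do not reveal the barrier in Theorem 1.

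### 5.2 A Nonlinear Decoder

Let $M=\max(m,2k-1)$. Choose $\omega_1,\dots,\omega_M\in\mathbb R^k$, distinct up to sign, with any $k$ of them linearly independent. Take the prior $\mathcal N(0,I)$ and the likelihood $\mathcal N(F(z),\sigma^2I)$, where
$$
F(z)=\big(\cos(\omega_i\cdot z),\ \sin(\omega_i\cdot z)\big)_{i\le M}.
$$
Index the observations by a uniform $x\in[0,1]^m$. Their cosine coordinates are $1+x_i$, with $x_i=0$ for $i>m$, and their sine coordinates vanish. Then
$$
U_x(z)=\frac{|z|^2}2-\frac1{\sigma^2}\sum_{i=1}^M(1+x_i)\cos(\omega_i\cdot z)+\mathrm{const}(x).
$$

Assumptions (A1) and (A2) are immediate. For unit vectors $v,w$, at most $2k-2$ frequencies are orthogonal to $v$ or $w$. Hence $\partial_v\partial_wU_x$ is not constant, and compactness gives (A3).

A linear relation among (4) has the form
$$
u_0+\sum_{i\le m}u_i\cos(\omega_i\cdot z)+(Az+b)\cdot\nabla U_x(z)=0.
$$
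The functions $1$, $\cos(\omega_i\cdot z)$ and $\sin(\omega_i\cdot z)$ are linearly independent over polynomials. The sine terms give $(Az+b)\cdot\omega_i\equiv0$ for all $i$. Thus $A=0$, $b=0$, and all $u_i$ vanish.

So for every $\sigma$, ALD needs width $\Theta(\varepsilon^{-m})$. For large $\sigma$, all the hypotheses of Theorem 3 also hold, and synchronous ALD needs only $O(\log^m(1/\varepsilon))$.

A variant shows that (A3) cannot be dropped. With $k=m=M=2$ and $\omega_i=e_i$, the posteriors are products. A separate lookup table for each coordinate has error $O(1/d)$. Yet $Q_d=\Theta(d^{-1/2})$, since the computation of $Q_d$ in Appendix B does not use (A3).

## 6 Conclusion

We determined the optimal error of ALD at every width by identifying it with a quantization error of posterior shapes. We also showed that moving the noise to the output bias can reduce the required width exponentially.

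Several limitations remain. Theorem 1 covers affine encoders with one temperature, and its constants may grow quickly with $k$ and $L$. Assumption (A3) excludes posteriors with conditionally independent coordinates. For multimodal posteriors, our guarantee for synchronous ALD deteriorates with time, and we do not know whether that algorithm beats the quantization rate. Learning the decoder along with the sampler is left open.

## Appendix A: Proof of Theorem 1

We begin with standard estimates. Write $\mathcal I(q\|p)=\mathbb E_q|\nabla\log(q/p)|^2$. Call an affine map *bounded* if its coefficients are at most $C$. The supremum defining $\rho$ and the infimum defining $\Delta$ can be restricted to countable dense sets, so all quantities below are measurable.

**Lemma 4.** *Under (A1) and (A2), the following hold.*

1. *We have $c|z|^2-C\le U_x(z)\le C(1+|z|^2)$. The covariance of $p_x$ and the matrix $J_x=\mathbb E_{p_x}\nabla^2U_x=\mathbb E_{p_x}\nabla U_x\nabla U_x^\top$ lie between $cI$ and $CI$.*
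2. *A bounded affine map increases $\rho$ by at most a factor $C$. If $\rho(p_x,T_\#p_y)\le c$, then $T$ and $T^{-1}$ are bounded. Also $\Delta(x,y)\le\rho(p_x,p_y)\le C$.*
3. *If $|\chi|\le1+|z|^2$, then, with both divergences taken from $q$ to $p_x$,*
$$
|\mathbb E_q\chi-\mathbb E_{p_x}\chi|\le C(\sqrt{\mathrm{KL}}+\mathrm{KL})\le C(\sqrt{\mathcal I}+\mathcal I).
$$
4. *With $W_2=W_2(q,p_x)$, we have $\rho(q,p_x)\le C(W_2+W_2^2)$.*

*Proof.* (1) Integrate (A1) and (A2) along rays and use $\int e^{-U_x}=1$. This bounds $U_x$ and the moments of $p_x$. The Cramér–Rao inequality $\mathrm{Cov}(p_x)\succeq J_x^{-1}$ gives both matrix lower bounds.

(2) Composition with a bounded affine map sends $\mathcal T$ into $C\mathcal T$. The other claims follow from (1) by comparing first and second moments.

(3) By (1), $\log\mathbb E_{p_x}e^{s(\chi-\mathbb E_{p_x}\chi)}\le Cs^2$ for $|s|\le c$. The Donsker–Varadhan inequality bounds the difference by $\mathrm{KL}/s+Cs$ for $0<s\le c$. Take $s=\min(c,\sqrt{\mathrm{KL}})$. The second inequality follows from the logarithmic Sobolev inequality $\mathrm{KL}\le C\mathcal I$. It holds under a Hessian bound and (A2), with a constant depending only on $k,L$ (Cattiaux et al., 2010; see Raginsky et al., 2017, for explicit constants).

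(4) Treating $|z'-z|\le1$ and $|z'-z|>1$ separately gives
$$
|\psi(z')-\psi(z)|\le C(1+|z|^2)|z'-z|+C|z'-z|^2
$$
for $\psi\in\mathcal T$. Integrate over an optimal coupling with $z\sim p_x$. ∎

**Setup for the lower bound.** Fix an encoder and a temperature. For each $x$, change the latent coordinate to $J_x^{1/2}(z-\mathbb E_{p_x}z)$. The encoder remains affine. By Lemma 4, the assumptions persist with a larger $L$, and $\mathrm{Err}$ and $Q_d$ change by bounded factors. A linear change of $\phi$ does not affect the laws $q_x$. We may therefore assume
$$
\mathbb E_{p_x}z=0,\qquad J_x=I,\qquad\beta\int G_x^\top G_x\,d\mu=I.\tag{5}
$$

Let $\varepsilon_x=\rho(q_x,p_x)$, and let $\varepsilon$ be any positive upper bound for $\int\varepsilon_x\,d\mu$. In Lemmas 5–9, $\mathbb E$ denotes expectation under $\pi$. Put
$$
z_x=f(x;\phi),\quad s_x=\nabla U_x(z_x),\quad H_x=\nabla^2U_x(z_x),\quad Y=\nabla V=\beta\int G_x^\top s_x\,d\mu,
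$$
$$
R_x=s_x-G_xY,\qquad\Lambda_x=G_xG_x^\top,\qquad\Gamma_{xy}=G_xG_y^\top .
$$
By (5),
$$
\int G_x^\top R_x\,d\mu=0,\qquad\int\operatorname{tr}\Lambda_x\,d\mu=\frac D\beta,\qquad\beta\int|\Gamma_{xy}|^2\mu(dy)=\operatorname{tr}\Lambda_x.\tag{6}
$$

The function $V$ is $C^2$, grows quadratically, and satisfies $\|\nabla^2V\|\le L$. Hence $\mathbb E[X\cdot Y]=\mathbb E\operatorname{div}X$ for every $C^1$ vector field $X$ that has polynomial growth together with its derivative. In particular,
$$
\mathbb EYY^\top=\mathbb E\nabla^2V\preceq LI,\qquad\mathbb E[a(z_x)\cdot G_xY]=\mathbb E\operatorname{tr}(\Lambda_x\nabla a(z_x)).\tag{7}
$$

**Lemma 5.** *Set $\delta_x=\varepsilon_x+\mathbb E|R_x|^2$. Then*
$$
\operatorname{tr}\Lambda_x\le C(1+\varepsilon_x),\qquad|D/\beta-k|\le C\varepsilon,\qquad\int\delta_x\,d\mu\le C\varepsilon.
$$
*Also $|\Lambda_x|\,|\mathbb EH_x-I|\le C\varepsilon_x$, and $|I-\Lambda_x|^2\le C\delta_x$ whenever $\delta_x\le1$.*

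*Proof.* By (7),
$$
\operatorname{tr}\Lambda_x=\mathbb E[z_x\cdot G_xY]\le(L\operatorname{tr}\Lambda_x\;\mathbb E|z_x|^2)^{1/2}.
$$
This gives the first bound. Since $|\mathbb EH_x-I|\le C\min(1,\varepsilon_x)$, the bound on $|\Lambda_x|\,|\mathbb EH_x-I|$ follows.

Next,
$$
D=\mathbb E[(\phi-\mathbb E\phi)\cdot Y]=\beta\int\big(\mathbb E[z_x\cdot s_x]-\mathbb Ez_x\cdot\mathbb Es_x\big)\,d\mu.
$$
The first term in the integrand is $k+O(\varepsilon_x)$. Both $|\mathbb Ez_x|$ and $|\mathbb Es_x|$ are at most $C\min(\varepsilon_x,\sqrt{1+\varepsilon_x})$, so their product is $O(\varepsilon_x)$. This gives the second bound.

Expanding the square and using (5) and (7), we obtain the third:
$$
\begin{aligned}
\int\mathbb E|R_x|^2d\mu&=\int\mathbb E|s_x|^2d\mu-\frac{\mathbb E|Y|^2}\beta\\
&=\int\big(\mathbb E|s_x|^2-\operatorname{tr}(\Lambda_x\mathbb EH_x)\big)\,d\mu=k-\frac D\beta+O(\varepsilon).
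\end{aligned}
$$

Finally, $\mathbb E[R_xz_x^\top]=I-\Lambda_x+O(\varepsilon_x)$. The last claim follows by Cauchy–Schwarz. ∎

Call $x$ *good* if $\delta_x\le c_0$, and *bad* otherwise, where $c_0$ is a sufficiently small constant. Good points satisfy $I/2\preceq\Lambda_x\preceq2I$. Bad points satisfy $1+\operatorname{tr}\Lambda_x\le C\delta_x$.

For a bounded family $B=(B_x)$ of symmetric $k\times k$ matrices, set $\mathbf B=\beta\int G_x^\top B_xG_x\,d\mu$ and
$$
\mathcal C(B)=\frac\beta2\iint|B_x\Gamma_{xy}-\Gamma_{xy}B_y|^2\,d\mu\,d\mu=\int|B_xG_x-G_x\mathbf B|^2\,d\mu.\tag{8}
$$
The expressions agree because, by (5), both expand to $\int\operatorname{tr}(B_x^2\Lambda_x)\,d\mu-|\mathbf B|^2/\beta$.

**Lemma 6.** *If $B$ does not depend on $\phi$ and $\|B_x\|\le C$, then*
$$
\left|\int\operatorname{tr}\big(B_x(I-\Lambda_x)\big)\,d\mu\right|\le C\varepsilon+C\sqrt{\varepsilon\,\mathcal C(B)}.
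$$

*Proof.* By (7) and Lemma 5,
$$
\mathbb E[R_x\cdot B_xs_x]=\mathbb E[s_x\cdot B_xs_x]-\operatorname{tr}(\Lambda_xB_x\mathbb EH_x)=\operatorname{tr}\big(B_x(I-\Lambda_x)\big)+O(\varepsilon_x).
$$
Now write
$$
B_xs_x=B_xR_x+(B_xG_x-G_x\mathbf B)Y+G_x\mathbf BY,
$$
pair with $R_x$, and integrate. The first term contributes $O(\varepsilon)$. The second contributes $O(\sqrt{\varepsilon\,\mathcal C(B)})$, by Cauchy–Schwarz and (7). The third vanishes by (6). ∎

**Lemma 7.** $\mathbb E\,\mathcal C(H)\le C\varepsilon$.

*Proof.* The number $\mathcal D=\mathbb E\,\mathcal C(H)$ is finite. We have $\nabla_\phi R_x=H_xG_x-G_x\nabla^2V$ and $\int G_x^\top\nabla_\phi R_x\,d\mu=0$. Hence (8) gives
$$
\mathcal D=\int W_x\,d\mu,\qquad W_x=\mathbb E\langle\nabla_\phi R_x,H_xG_x\rangle.
$$
Put $B_x=\mathbb E[H_x^2]$. We claim that
$$
W_x=\operatorname{tr}\big(B_x(I-\Lambda_x)\big)+O(\delta_x).\tag{9}
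$$
For bad $x$, both $W_x$ and the trace are $O(1+\operatorname{tr}\Lambda_x)$, so (9) holds.

Let $x$ be good, and drop the subscript. Integrating by parts and substituting $GY=s-R$ gives
$$
W=\mathbb E\big[R\cdot\big(HGY-\nabla\operatorname{tr}(\Lambda\nabla^2U)(z)\big)\big]=\mathbb E[R\cdot a(z)]-\mathbb E[R\cdot HR],
$$
where $a=\nabla^2U\,\nabla U-\nabla\operatorname{tr}(\Lambda\nabla^2U)$. The last expectation is $O(\delta_x)$.

By (A1), the function $a\cdot\nabla U-\operatorname{tr}(\Lambda\nabla a)$ belongs to $C\mathcal T$. Use (7), replace $q_x$ by $p_x$, and integrate by parts under $p_x$:
$$
\mathbb E[R\cdot a(z)]=\mathbb E_{q_x}[a\cdot\nabla U-\operatorname{tr}(\Lambda\nabla a)]=\operatorname{tr}\big((I-\Lambda)\mathbb E_{p_x}\nabla a\big)+O(\varepsilon_x).
$$
Since $\mathbb E_{p_x}[\partial_{ijl}U\,\partial_jU]=\mathbb E_{p_x}\partial_{ijjl}U$, we have
$$
\mathbb E_{p_x}\nabla a=\mathbb E_{p_x}[(\nabla^2U)^2]+\mathbb E_{p_x}\nabla^2\operatorname{tr}\big((I-\Lambda)\nabla^2U\big)=B_x+O(\varepsilon_x+|I-\Lambda|).
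$$
Together with $|I-\Lambda|^2\le C\delta_x$, this proves (9).

For $F=H_x\Gamma_{xy}-\Gamma_{xy}H_y$, we have $H_x^2\Gamma_{xy}-\Gamma_{xy}H_y^2=H_xF+FH_y$. Jensen's inequality then gives $\mathcal C(B)\le4L^2\mathcal D$. By (9) and Lemma 6,
$$
\mathcal D\le C\varepsilon+C\sqrt{\varepsilon\mathcal D},
$$
which proves the lemma. ∎

For good $x$, let $P_x$ be the orthogonal projection onto the row space of $G_x$. It has rank $k$. Define the pseudometric $\theta_{xy}=\|P_x-P_y\|$ on good points. Then
$$
P_x\preceq2G_x^\top G_x,\qquad(1-\theta_{xy}^2)\Lambda_y\preceq G_yP_xG_y^\top\preceq\Lambda_y.\tag{10}
$$

**Lemma 8.** $\displaystyle\beta\iint_{x,y\text{ good}}|\Gamma_{xy}|^2\,\theta_{xy}^2\,d\mu\,d\mu\le C\varepsilon$.

*Proof.* Fix good $x,y$ with $\theta=\theta_{xy}>0$ and $\Gamma=\Gamma_{xy}\ne0$. Projections of equal rank satisfy $\theta=\|P_x(I-P_y)\|$. Thus there is a unit vector $e$ with $G_ye=0$ and $|P_xe|=\theta$. The vector $v=G_xe$ satisfies $\theta/\sqrt2\le|v|\le\sqrt2$.

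Differentiate $F=H_x\Gamma-\Gamma H_y$ in the direction $e$. The second term is constant in this direction, so
$$
N:=\partial_eF=(\nabla^2\partial_vU_x)(z_x)\,\Gamma.
$$
Apply (A3) to each column of $\Gamma$, and replace $p_x$ by $q_x$. For $c_0$ small,
$$
\mathbb E|N|^2\ge(1/L-C\varepsilon_x)|v|^2|\Gamma|^2\ge c|v|^2|\Gamma|^2.
$$
On the other hand, integration by parts and (7) give
$$
\mathbb E|N|^2=\mathbb E\langle F,(e\cdot Y)N-\partial_eN\rangle\le C|v||\Gamma|\,(\mathbb E|F|^2)^{1/2}.
$$
Hence $\theta^2|\Gamma|^2\le C\,\mathbb E|F|^2$. Integrate and apply Lemma 7. ∎

The next lemma has $\theta^2$ on the right, which is what makes the final bound sharp.

**Lemma 9.** *For good $x,y$, we have $\Delta(y,x)\le C(\theta_{xy}^2+\delta_x+\delta_y)$.*

*Proof.* Since $\Delta\le C$, assume $\theta=\theta_{xy}\le1/2$. Write $P_x=OO^\top$, where $O$ has $k$ orthonormal columns. Let $\mathcal F$ be the $\sigma$-field generated by $(I-P_x)\phi$.

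For $w\in\{x,y\}$, the matrix $S_w=G_wO$ and its inverse are bounded, by (10). The vector $z_w-S_wO^\top\phi$ is $\mathcal F$-measurable. Thus the conditional density of $z_w$ given $\mathcal F$ has logarithmic gradient $-M_wY$, where
$$
M_w=S_w^{-\top}O^\top=(G_wP_xG_w^\top)^{-1}G_wP_x.
$$
Since $|G_w-G_wP_x|\le C\theta$, we have $|G_w-M_w|\le C(\theta+|I-\Lambda_w|)$.

The Fisher information of this conditional density relative to $p_w$ is
$$
\mathcal I_w=\mathbb E\big[|R_w+(G_w-M_w)Y|^2\mid\mathcal F\big].
$$
By (7) and Lemma 5, the sum $\mathcal I=\mathcal I_x+\mathcal I_y$ satisfies
$$
\mathbb E\,\mathcal I\le C(\theta^2+\delta_x+\delta_y).\tag{11}
$$

Set $S=S_yS_x^{-1}$ and $\Xi=z_y-Sz_x$. The vector $\Xi$ is $\mathcal F$-measurable, so it equals $\mathbb E[z_y\mid\mathcal F]-S\,\mathbb E[z_x\mid\mathcal F]$. Both posteriors are centered. Lemma 4(3) and the definition of $\varepsilon_w$ therefore give
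$$
|\Xi|\le C(\sqrt{\mathcal I}+\mathcal I),\qquad|\mathbb E\,\Xi|\le C(\varepsilon_x+\varepsilon_y).\tag{12}
$$

Fix $\psi\in\mathcal T$, and let $u=\mathbb E_{z\sim p_x}(\nabla\psi)(Sz)$, a bounded deterministic vector. We claim that
$$
\big|\mathbb E[\psi(z_y)-\psi(Sz_x)\mid\mathcal F]-u\cdot\Xi\big|\le C\mathcal I.\tag{13}
$$
By Lemma 4(3), the conditional second moments of $z_x$ and $z_y$ are at most $C(1+\mathcal I)$. On $\{\mathcal I>1\}$, each term in (13) is thus $O(\mathcal I)$. On $\{\mathcal I\le1\}$, Taylor's formula bounds the left side by
$$
C|\Xi|^2+|\Xi|\,\big|\mathbb E[(\nabla\psi)(Sz_x)\mid\mathcal F]-u\big|.
$$
This is $O(\mathcal I)$ by (12) and Lemma 4(3), proving (13).

Take expectations in (13) and use (11) and (12). We get $\rho(q_y,S_\#q_x)\le C(\theta^2+\delta_x+\delta_y)$. Replacing $q_x,q_y$ by $p_x,p_y$ costs $C(\varepsilon_x+\varepsilon_y)$. ∎

The last lemma concerns lookup tables, in the original coordinates.

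**Lemma 10.** *If $T_x$ and $T_x^{-1}$ are bounded, the encoder (3) satisfies*
$$
\mathrm{Err}\le C\sum_{j=1}^r\left[\int_{A_j}\rho\big(p_x,(T_x)_\#p_{x_j}\big)\,d\mu+\left|\mu(A_j)-\frac1r\right|\right].
$$

*Proof.* Fix a cell of positive mass. Write $\operatorname{avg}$ for the $\mu$-average over it, and set
$$
p=p_{x_j},\qquad\tilde p_x=e^{-\tilde U_x}=(T_x^{-1})_\#p_x,\qquad\delta=\operatorname{avg}\rho(\tilde p_x,p),
$$
$$
\bar p=\operatorname{avg}\tilde p_x,\qquad\bar U=\operatorname{avg}\tilde U_x,\qquad\tau=r\mu(A_j).
$$
The potentials $\tilde U_x$ and $\bar U$ satisfy (A1) and (A2) with a larger constant. The stationary law of $\phi_j$ is $\pi_\tau\propto e^{-\tau\bar U}$. The function $\psi=z\cdot\nabla\bar U$ satisfies $1+|z|^2\le C\psi+C'$ and $\mathbb E_{\pi_\tau}\psi=k/\tau$. Thus
$$
\mathbb E_{\pi_\tau}|z|^2\le C(1+1/\tau).\tag{14}
$$

We first compare $\pi_1$ with $p$. Jensen's inequality gives $e^{-\bar U}\le\bar p$. With $\gamma=\int e^{-\bar U}\le1$, a second application gives
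$$
1-\gamma\le-\log\gamma\le\operatorname{avg}\mathrm{KL}(p\|\tilde p_x)\le\operatorname{avg}\int(\tilde U_x-U_{x_j})(p-\tilde p_x)\le C\delta.
$$
Moreover, $\int\psi e^{-\bar U}=k\gamma$, while
$$
\int\psi\,\bar p=\operatorname{avg}_x\operatorname{avg}_y\mathbb E_{\tilde p_y}[z\cdot\nabla\tilde U_x]=k+O(\delta).
$$
Since $\bar p-e^{-\bar U}\ge0$, it follows that $\int(1+|z|^2)(\bar p-e^{-\bar U})\le C\delta$. Also $\pi_1-e^{-\bar U}=(1-\gamma)\pi_1$ and $\rho(\bar p,p)\le\delta$. By (14), $\rho(\pi_1,p)\le C\delta$.

Next, $\tau\rho(\pi_\tau,\pi_1)\le C|\tau-1|$. For $\tau\in[1/2,2]$, this holds because $\partial_\tau\mathbb E_{\pi_\tau}\chi=-\mathrm{Cov}_{\pi_\tau}(\chi,\bar U)$ is bounded for $\chi\in\mathcal T$. For other $\tau$, it follows from (14).

The cell therefore contributes at most $C\mu(A_j)\delta+C|\tau-1|/r$ to the error. Sum over the cells and use Lemma 4(2). ∎

We can now assemble the proof of Theorem 1.

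**Upper bound.** Fix a partition and prototypes. Where $\Delta(x,x_j)$ is less than half the constant $c$ of Lemma 4(2), choose $T_x$ measurably within an arbitrarily small tolerance of the infimum. Elsewhere take the identity, whose cost is at most $C\Delta(x,x_j)$. These maps and their inverses are bounded, so Lemma 10 gives $\mathcal E_d\le CQ_d$.

**Lower bound.** The claim about $\beta$ is in Lemma 5. It remains to prove $Q_d\le C\varepsilon$. Since $Q_d\le C$, we may assume that $\varepsilon$ is small.

*Step 1: Balls have mass close to one.* For good $x$, define
$$
\kappa(x,y)=\frac\beta k|G_yP_x|^2,\qquad h(x)=\int\kappa(x,y)\,\ell(x,y)\,\mu(dy),
$$
where $\ell(x,y)=\theta_{xy}^2+\delta_x+\delta_y$ for good $y$, and $\ell(x,y)=1$ for bad $y$. By (5), $\int\kappa(x,y)\mu(dy)=1$. By (10), $\kappa(x,y)\le2\beta|\Gamma_{xy}|^2/k$. Lemmas 5 and 8 and the last identity in (6) then give
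$$
\int_{\text{good}}h\,d\mu\le C\varepsilon.
$$

Define the finite measure $\nu(dy)=(\beta/k)\operatorname{tr}\Lambda_y\,\mu(dy)$. On good points it lies between $\beta\mu/2$ and $2\beta\mu$, and (10) gives
$$
(1-\theta_{xy}^2)\,\nu(dy)\le\kappa(x,y)\,\mu(dy)\le\nu(dy).
$$
Let $\mathbb B(x,\lambda)=\{y\text{ good}:\theta_{xy}\le\lambda\}$, with $1/20\le\lambda\le1/2$. Outside this ball, $\ell\ge1/400$. Inside it, $(1-\theta^2)^{-1}\le1+4\theta^2/3$. Therefore
$$
|\nu(\mathbb B(x,\lambda))-1|\le400\,h(x).\tag{15}
$$

*Step 2: The cells.* Call a good point *central* if $h(x)\le10^{-4}$. By Markov's inequality and the bound for bad points,
$$
\int_{\text{not central}}(1+\operatorname{tr}\Lambda_x)\,d\mu\le C\varepsilon.\tag{16}
$$
Two central points $x,x'$ cannot satisfy $0.1<\theta_{xx'}\le0.45$. Otherwise their balls of radius $0.05$ would be disjoint subsets of $\mathbb B(x,0.5)$, and (15) would give $1.92\le1.04$. Hence $\theta\le0.1$ is an equivalence relation on central points, and points of different classes are more than $0.45$ apart.

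In each class choose $x_j$ with $h(x_j)$ within $\varepsilon$ of its infimum on the class. Set $A_j=\mathbb B(x_j,0.2)$. These cells are disjoint and cover the central points. By (15), $c/\beta\le\mu(A_j)\le C/\beta$, so their number $r_0$ is finite.

Each $y\in A_j$ either belongs to the class of $x_j$ or is not central. In both cases $h(x_j)\le h(y)+\varepsilon$. Averaging over the cells gives
$$
\sum_jh(x_j)\le C\beta\varepsilon.\tag{17}
$$
On $A_j$ we have $\kappa(x_j,\cdot)\ge c\beta$. Lemma 9 now yields
$$
\sum_j\int_{A_j}\Delta(y,x_j)\,\mu(dy)\le\frac C\beta\sum_jh(x_j)\le C\varepsilon.\tag{18}
$$

*Step 3: The cells are balanced.* Set $B_x=\operatorname{sign}(\beta\mu(A_j)-\nu(A_j))\,I$ on $A_j$, and $B_x=0$ outside the cells. Consider the double integral for $\mathcal C(B)$.

- Central pairs in the same class contribute zero.
- Central pairs in different classes contribute $O(\varepsilon)$, by Lemma 8.
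- All other pairs contribute $O(\varepsilon)$, by (6) and (16).

Lemma 6 thus gives $\sum_j|\mu(A_j)-\nu(A_j)/\beta|\le C\varepsilon$. Combining this with (15) and (17),
$$
\sum_j|\mu(A_j)-1/\beta|\le C\varepsilon.\tag{19}
$$

*Step 4: At most $d$ cells suffice.* By (16) and (19), $|r_0/\beta-1|\le C\varepsilon$. Lemma 5 and $D\le kd$ give $d\ge(1-C\varepsilon)\beta$. Hence $r=\min(r_0,d)$ satisfies $r\ge1$ and $|r/\beta-1|\le C\varepsilon$. By (19),
$$
\sum_{j\le r}|\mu(A_j)-1/r|\le C\varepsilon.
$$
In particular, the complement of the first $r$ cells has mass $O(\varepsilon)$. Merge it into $A_1$. By (18) and $\Delta\le C$, the resulting partition has cost $O(\varepsilon)$ in (2). ∎

## Appendix B: Proof of Corollary 2

For part 1, at least $n-d$ observations differ from every prototype. Hence $Q_d\ge\delta(1-d/n)$, and Theorem 1 applies.

In part 2, constants may depend on the model. Differentiating $p_x$ gives $\rho(p_x,p_y)\le C|x-y|$. Partition the cube into $\lfloor d^{1/m}\rfloor^m$ equal cubes and take $T_x$ to be the identity. This gives $Q_d\le Cd^{-1/m}$, and Lemma 10 gives the same bound for one-hot features.

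For the lower bound, let $x_0$ be a point where (4) is independent. The derivatives of $(x,T)\mapsto T_\#p_x$ at $(x_0,\mathrm{id})$ are $p_{x_0}$ times the functions
$$
-\partial_{x_i}U_{x_0},\qquad\partial_{z_a}U_{x_0},\qquad z_b\,\partial_{z_a}U_{x_0}-\mathbf 1_{a=b}.
$$
These are linearly independent, so there is a dual family of smooth, compactly supported test functions. Apply the inverse function theorem to their expectations. We obtain neighborhoods $\mathcal N$ of $x_0$ and $\mathcal O$ of the identity such that
$$
\rho(T_\#p_x,p_{x'})\ge c|x-x'|\qquad(x,x'\in\mathcal N,\ T\in\mathcal O).\tag{20}
$$

Fix $y$ and a small $s>0$. If $\Delta(x,y)<s$, choose $T_x$ with $\rho(p_x,(T_x)_\#p_y)<s$. By Lemma 4(2), these maps lie in a compact set of invertible affine maps that does not depend on $y$ or $s$. Cover it by finitely many pieces, in each of which $T'T^{-1}\in\mathcal O$ for all $T,T'$.

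If $x,x'\in\mathcal N$ and $T_x,T_{x'}$ lie in the same piece, then
$$
\rho\big((T_{x'}T_x^{-1})_\#p_x,\ p_{x'}\big)\le Cs.
$$
By (20), $|x-x'|\le Cs$. Consequently,
$$
\mu\{x\in\mathcal N:\Delta(x,y)<s\}\le Cs^m.
$$
For $s=cd^{-1/m}$, at least half of $\mathcal N$ has discrepancy at least $s$ from each of any $d$ prototypes. Thus $Q_d\ge cd^{-1/m}$, and Theorem 1 completes the proof. ∎

## Appendix C: Proof of Theorem 3

**Parts 1 and 2.** Define $\Psi(f)(x)=f(x)-\eta\nabla U_x(f(x))$. Algorithm 1 can be written as
$$
f_{t+1}=\Pi\Psi(f_t)+\sqrt{2\eta}\,\xi_t+\eta\zeta_t.
$$
Given the past, the mini-batch error $\zeta_t$ has mean zero and is independent of $\xi_t$. By orthonormality of $g$,
$$
\mathbb E\big[\|\zeta_t\|_\mu^2\mid\text{past}\big]\le\frac1n\int|\nabla U_x(f_t(x))|^2|g(x)|^2\,d\mu\le\frac{CK}n\big(1+\|f_t\|_\mu^2\big).
$$

The map $\Psi$ has Lipschitz constant $\alpha=1+L\eta$ in part 1, and $\alpha=1-\eta/L$ in part 2. Young's inequality gives $(\alpha u+\eta v)^2\le\lambda u^2+C\eta v^2$, with $\lambda=1+C\eta$ and $\lambda=1-\eta/L$, respectively. Since $\|\Psi(0)\|_\mu\le L\eta$,
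$$
\mathbb E\|f_{t+1}\|_\mu^2\le(\lambda+C\eta^2K/n)\,\mathbb E\|f_t\|_\mu^2+C\eta.
$$
Thus $\mathbb E\|f_t\|_\mu^2$ is at most $Ce^{C\eta t}$ in part 1 and at most $C$ in part 2.

Let $u_t=f_t-\Pi Z_t$. The projection $\Pi$ preserves constants, so the Langevin noise cancels:
$$
u_{t+1}=\Pi\big(\Psi(f_t)-\Psi(\Pi Z_t)\big)+\Pi\big(\Psi(\Pi Z_t)-\Psi(Z_t)\big)+\eta\zeta_t.
$$
Because $\Pi(\Pi Z_t-Z_t)=0$, the second term has norm at most $L\eta\|Z_t-\Pi Z_t\|_\mu$. Therefore
$$
\mathbb E\|u_{t+1}\|_\mu^2\le\lambda\,\mathbb E\|u_t\|_\mu^2+C\eta a_t^2+\frac{C\eta^2K}n\big(1+\mathbb E\|f_t\|_\mu^2\big).
$$
Iterate from $u_0=0$ and add the projection error. This proves part 1. In part 2 it gives, for all $t$,
$$
\mathbb E\|f_t-Z_t\|_\mu^2\le C(a_t^2+\eta K/n).
$$

For $I/L\preceq\nabla^2U_x\preceq LI$ and $\eta\le1/L$, Theorem 1 of Dalalyan and Karagulyan (2019) gives
$$
W_2(\mathrm{Law}\,Z_t(x),p_x)\le(1-\eta/L)^tW_2(\delta_0,p_x)+1.65\,L^2\sqrt{\eta k},
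$$
where $\delta_0$ is the point mass at zero. In particular, $a_t\le C$. The triangle inequality for $W_2$ and Lemma 4(4) now prove part 2.

**Part 3.** Constants may now depend on the model. Fix a realization of the noise, a real $x_0\in[0,1]^m$, and a complex $x$ with $|x-x_0|\le r_1$. We show by induction that $w_t=Z_t(x)-Z_t(x_0)$ satisfies $|w_t|\le r_2$, for suitable constants $r_1,r_2>0$.

By Cauchy's estimate, the extension of $\nabla U$ has bounded second derivatives on the neighborhood of half the given radius. Take $r_1,r_2$ small enough to remain in it. Expansion at the real point $(x_0,Z_t(x_0))$ gives
$$
|w_{t+1}|\le(1-\eta/L)|w_t|+C\eta(r_1+|w_t|^2).
$$
The induction closes if $Cr_2\le1/(2L)$ and $Cr_1\le r_2/(2L)$.

Chaining this bound along the cube shows that $Z_t-Z_t(0)$ is holomorphic and bounded by $C$ on a fixed complex neighborhood of $[0,1]^m$. This holds for every $t$ and every realization of the noise. The neighborhood contains a product of Bernstein ellipses. By Cauchy's formula, the tensor Chebyshev coefficient with index $j\in\mathbb N^m$ is therefore at most $Ce^{-c(j_1+\dots+j_m)}$.

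Truncating at degree less than $N$ in each variable leaves a uniform error of at most $Ce^{-cN}$. The constant $Z_t(0)$ also lies in the feature span, so $a_t\le Ce^{-cN}$.

Finally, the square of the orthonormal Legendre polynomial of degree $j$ has maximum $2j+1$, attained at the endpoints. Hence $K=\big(\sum_{j<N}(2j+1)\big)^m=d^2$. ∎
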